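# Following the Offline Oracle: Exact Regret Rates for Real-Time Trend Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Baby and Wang (2023) obtained dynamic regret $\tilde O(n^{1/5}C_n^{2/5})$ against comparators whose second order path variational is at most $C_n$. Their proof compares a strongly adaptive learner with an offline oracle, which for squared loss is an $\ell_1$ trend filter. We determine how well the filter itself forecasts adversarial labels when it is refitted every round and extrapolated one step. For $C_n=1$, the constrained filter has worst-case regret of order $n^{1/2}$, and the optimally tuned penalized filter has regret of order $n^{1/3}$. More generally, if $K$ penalties are fixed in advance and the best one is picked in hindsight, the optimal order is exactly $n^{1/(5-2^{2-K})}$. Thus no bounded number of tunings reaches the fast rate, and about $\log_2\log n$ tunings are necessary and sufficient. Exponential weights over a dyadic grid of penalties attain $O(n^{1/5}C_n^{2/5}+\log n)$ without knowing $C_n$. We prove the corresponding results for every higher order.

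## 1 INTRODUCTION

Online convex optimization is a game of $n$ rounds. In round $t$ a learner plays $p_t$, and an adversary then reveals a convex loss $f_t$. In a changing environment the learner is judged by its dynamic regret against a comparator sequence $w=w_{1:n}$:

$$R_n(p,w)=\sum_{t=1}^n \big(f_t(p_t)-f_t(w_t)\big).$$

Our subject is time series forecasting, where $f_t(x)=\frac12(y_t-x)^2$ and the labels $y_t\in[-1,1]$ are arbitrary.

**Higher order path variationals.** Let $D$ be the forward difference operator and put $\mathcal{TV}_k(w)=n^k\|D^{k+1}w\|_1$. Sequences with small $\mathcal{TV}_k$ are close to piecewise polynomials of degree $k$. When $\mathcal{TV}_1(w)\le C_n$, Baby and Wang (2023) achieve regret $\tilde O(n^{1/5}C_n^{2/5}\vee1)$ for smooth exp-concave losses. For bounded variationals this improves on the first order rate $n^{1/3}$.

The exponent $1/5$ is optimal, but it is not clear how much machinery it needs. Their algorithm aggregates online Newton learners started at every round. They ask whether a simpler method would do, and they rule out tuned gradient descent.

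**The offline oracle as a forecaster.** Their analysis suggests another candidate. It is built around the best sequence in hindsight under a $\mathcal{TV}_1$ budget. For squared loss, and apart from a box constraint, this sequence is the constrained form of the $\ell_1$ trend filter (Kim et al., 2009). A learner can refit the filter to the labels seen so far and extend its last linear piece.

Offline, the constrained and penalized filters trace the same solution path, and one well-chosen tuning gives the minimax estimation rate. Both facts turn out to be poor guides to the online problem.

**Central question and summary of results.**

> *Does refitting and extrapolating the trend filter attain the fast rate against adversarial labels, and how many tunings does that take?*

The table gives the answer for $k=1$. Every row is tight up to constant factors, in the ranges of $C_n$ stated in Section 4.

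| Forecaster | Worst-case regret |
|---|---|
| Constrained filter with the true budget | $n^{1/2}C_n^{1/2}$ |
| Penalized filter, optimally tuned | $n^{1/3}C_n^{1/3}$ |
| Better of two penalties | $n^{1/4}C_n^{3/8}$ |
| Best of three penalties | $n^{2/9}C_n^{7/18}$ |
| Best of $\lceil\log_2\log_2 n\rceil$ penalties | $n^{1/5}C_n^{2/5}$ |

For every order $k\ge1$, our contributions are the following.

- For any $K$ penalties we construct one label sequence on which all $K$ filters have large regret (Theorem 1). The bound exceeds the minimax rate polynomially for every fixed $K$.
- We give $K$ penalties that match this bound (Theorem 2). Aggregating a dyadic grid then gives the minimax rate with no logarithm on the main term (Corollary 3).
- We show that the constrained filter is worse still (Proposition 4). We also show that under independent noise one penalty suffices (Proposition 5), so the hierarchy is an adversarial phenomenon.

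**Notes on scope.** After rescaling, the squared loss satisfies the assumptions of Baby and Wang (2023), so our hard instances belong to their problem. Our upper bounds cover squared loss and, by a reduction, strongly convex losses. They do not cover all exp-concave losses. Theorem 1 concerns the best single member of a set of filters, which is the benchmark in model selection guarantees. It does not rule out methods that combine a few filters so as to beat every one of them.

## 2 RELATED WORK

Trend filtering is due to Steidl et al. (2006) and Kim et al. (2009). Its offline risk was analyzed by Tibshirani (2014), building on Mammen and van de Geer (1997), and by Guntuboyina et al. (2020). Real-time applications modify the filter near the end of the sample (Goldwasser et al., 2026). We know of no earlier regret analysis of the refitted filter under adversarial labels.

For stochastic labels, Baby and Wang (2019, 2020) and Chatterjee and Goswami (2022) give near-optimal forecasters of other kinds. The lower bounds of Baby and Wang (2019, 2020) for linear forecasters do not apply to the trend filter, which is nonlinear. For adversarial losses, the first order theory was developed by Baby and Wang (2021), Zhang et al. (2025) and Li et al. (2026).

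The closest results are those of Baby and Wang (2023) and Wang, Zhao and Zhou (2026). The latter obtain optimal rates for every order with proper decisions, by a reduction to interval regret. Both papers treat more general losses than we do, and both carry logarithmic factors on the main term. Optimal exponents for related Besov classes appear in Rakhlin and Sridharan (2014) and Liautaud et al. (2025). The minimax exponent in Corollary 3 is therefore known. What is new is that the unmodified filter attains it, together with the exact price of using fewer tunings.

Several of our tools are classical. The regret identity is an exact form of the be-the-leader argument (Kalai and Vempala, 2005). Lemma 8 uses an exponentially weighted energy estimate in the style of Agmon (1982). Splitting data along a sequence of penalties resembles Tadmor et al. (2004), and our choice among penalties resembles the method of Lepski (1990). The recursion $\ell_j=a\sqrt{\ell_{j-1}}$ and its exponent $1/(2-2^{1-K})$ also occur, for a different reason, in batched bandits (Perchet et al., 2016).

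## 3 THE ALGORITHM

> **RTF($\lambda$), the real-time trend filter of order $k$.**
>
> 1. Predict $p^\lambda_t=0$ for $t\le k+1$.
> 2. After round $t\ge k+1$, compute
> $$\hat w^t=\operatorname*{argmin}_{w\in\mathbb R^t}\ \tfrac12\sum_{s\le t}(y_s-w_s)^2+\lambda\|D^{k+1}w\|_1.$$
> 3. Let $p^\lambda_{t+1}$ be the value at $t+1$ of the polynomial of degree at most $k$ through the last $k+1$ entries of $\hat w^t$.

The *constrained filter* replaces the penalty in Step 2 by the constraint $\|D^{k+1}w\|_1\le C_n/n^k$.

> **EW-RTF.**
>
> 1. Run RTF($\lambda$) for every power of two $\lambda\in[1,2n^{k+1}]$, and clip its forecasts to $[-1,1]$.
> 2. Predict the average of the clipped forecasts, with weights proportional to $\exp(-\frac14\cdot\text{past loss})$.

Let $V_t(\lambda)$ be the minimum value in Step 2 of RTF, with $V_t=0$ for $t\le k+1$. Define the *refitting cost* $\delta_t=f_t(p_t^\lambda)-(V_t-V_{t-1})$. Then

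$$\sum_{s\le t}f_s(p^\lambda_s)=V_t(\lambda)+\sum_{s\le t}\delta_s. \tag{1}$$

The term $V_n(\lambda)$ exceeds the loss of any comparator $w$ by at most $\lambda\|D^{k+1}w\|_1$. The difficulty lies in the refitting cost. Roughly, $\delta_t$ is the reciprocal of the distance from $t$ to the last knot of the current fit.

## 4 MAIN RESULTS

We fix $k\ge1$ and $n>k+1$, and make two assumptions.

**A1.** The losses are $f_t(x)=\frac12(y_t-x)^2$ with $y\in[-1,1]^n$.

**A2.** The comparator satisfies $w\in[-1,1]^n$ and $\mathcal{TV}_k(w)\le C_n$.

Constants, including those hidden by $\lesssim$, $O$ and $\Theta$, depend only on $k$ unless stated otherwise. For a finite set $\Lambda\subset[0,\infty)$, define

$$\mathfrak R(\Lambda)=\sup_{y,w}\ \min_{\lambda\in\Lambda}R_n(p^\lambda,w),$$

where the supremum is subject to A1 and A2. The rates are

$$\rho_K=\big(n^{\theta_K}C_n\big)^{\frac1{k+1+\theta_K}},\qquad \theta_K=\frac1{2-2^{1-K}}.$$

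For $C_n\le n^{k+1}$ they decrease from $\rho_1=(nC_n)^{1/(k+2)}$ to $\rho_\infty=(nC_n^2)^{1/(2k+3)}$. The limit is the minimax rate over all learners (Donoho and Johnstone, 1998; Baby and Wang, 2023; Wang, Zhao and Zhou, 2026).

We state the lower bound first.

**Theorem 1.** *There is $c>0$ such that, for $1\le C_n\le n^{k+1}$ and every set $\Lambda$ of at most $K$ penalties,*
$$\mathfrak R(\Lambda)\ge c^K\rho_K.$$
*The same holds if the forecasts are clipped to $[-1,1]$.*

The penalties may depend on $n$ and $C_n$. The next theorem shows that the bound is tight for every fixed $K$.

**Theorem 2.** *For $0<C_n\le n^{k+1}$ and every $K\ge1$, there is a set $\Lambda$ of at most $K$ powers of two with*
$$\mathfrak R(\Lambda)\lesssim\rho_K+\log n.$$

**Remark (number of penalties).** Put $X=n^{k+1}/C_n$. Since $\rho_K=nX^{-1/(k+1+\theta_K)}$ and $2^{-K-1}\le\theta_K-\frac12\le2^{-K}$, there is $c>0$ with

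$$X^{c2^{-K}}\le\rho_K/\rho_\infty\le X^{2^{-K}}. \tag{2}$$

Take $C_n=1$. Then $\lceil\log_2\log_2n\rceil$ penalties give the minimax rate up to a constant. For fixed $\varepsilon>0$, any $(1-\varepsilon)\log_2\log_2n$ penalties miss it by more than every power of $\log n$.

**Corollary 3.** *Under A1, EW-RTF satisfies, simultaneously for all $w\in[-1,1]^n$,*
$$R_n(p,w)\lesssim n^{\frac1{2k+3}}\,\mathcal{TV}_k(w)^{\frac2{2k+3}}+\log n.$$

**Proposition 4.** *There is $c>0$ such that, for $1\le C_n\le cn^k$, the worst-case regret of the constrained filter is $\Theta\big((nC_n)^{1/(k+1)}\big)$.*

**Proposition 5.** *Let $1\le C_n\le n^{k+1}$. Suppose that the labels in A1 are independent and that their mean sequence satisfies A2. There is one penalty, depending only on $k,n,C_n$, such that with probability at least $1-1/n$ the regret of RTF against every $w$ satisfying A2 is $O(\rho_\infty\sqrt{\log n})$.*

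**Remark (strongly convex losses).** Let $f_t$ be $H$-strongly convex on $[-1,1]^d$, with gradient coordinates bounded by $G$. We use a constraint reduction in the style of Cutkosky and Orabona (2018). Run EW-RTF in each coordinate, rescaled to labels of size $1+G/H$. When it outputs $\hat p$, play its projection $p$ onto $[-1,1]$. On receiving the gradient coordinate $g$, feed back

$$y=p-\tilde g/H,\qquad \tilde g=g\,\mathbf 1\{g(\hat p-p)\ge0\}.$$

For $|w|\le1$ we have $g(p-w)\le\tilde g(\hat p-w)$, and hence

$$g(p-w)-\tfrac H2(p-w)^2\le\tfrac H2\big[(y-\hat p)^2-(y-w)^2\big].$$

Sum over rounds and coordinates, and apply Corollary 3 and Hölder's inequality. If the coordinate variationals sum to $C_n$, the regret is $O\big(d\log n+(d^{2k+1}nC_n^2)^{1/(2k+3)}\big)$, with constants depending on $k,G,H$.

### 4.1 Proof Summary of Theorems 1 and 2

This section is informal. Complete proofs are in Appendices A–C.

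Suppose the labels contain a wave of amplitude $\epsilon$ and period $\tau$. Its running sum has size $a=\epsilon\tau$, and its $(k+1)$-fold running sum has size $\epsilon\tau^{k+1}$. The effect on RTF($\lambda$) depends on how $\lambda$ compares with the latter.

- If $\lambda$ is larger, the offline fit ignores the wave. The real-time fits cannot ignore the unfinished last period, which forces a knot within distance about $\ell=(\lambda/a)^{1/k}$ of the present. Adding alternating labels converts this knot into a cost of $1/\ell$ per round.
- If $\lambda$ is smaller, the filter may track the wave, but it gains at most $\epsilon^2$ per round.

Sort the penalties increasingly. A wave aimed at the $j$th filter must not repay the losses of the smaller ones, so it needs $\epsilon^2\lesssim1/\ell_{j-1}$. This leads to $\ell_j\approx a\sqrt{\ell_{j-1}}$ with $\ell_0=1$, and so to $\ell_K\approx a^{1/\theta_K}$. The largest penalty is then about $\ell_K^{k+\theta_K}$. Balancing its refitting cost $n/\ell_K$ against its bias $\lambda C_n/n^k$ gives $\rho_K$.

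For the upper bound we show that this is the only obstruction. The refitting cost at one penalty can be large only if $V_n$ drops substantially at a smaller penalty. At the smallest penalty with a substantial drop, the drop pays for the refitting cost.

## 5 CONCLUSION

We determined the worst-case regret of real-time trend filtering for every order $k\ge1$ and every fixed number of penalties. One tuning suffices under independent noise, whereas adversarial labels require about $\log_2\log n$. With a grid of tunings, the offline estimator attains the optimal rate without restarts. Penalties that vary over time and general exp-concave losses remain open.

## A Analysis of One Filter

Write $r=k+1$ and $B=C_n/n^k$. Unlabelled norms are Euclidean. On sequences indexed by $\mathbb Z$, the adjoint of $(Dx)_s=x_{s+1}-x_s$ is $(\partial x)_s=x_{s-1}-x_s$. An $i$th difference of a smooth function equals, up to sign, its $i$th derivative at an intermediate point.

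Fix two smooth functions:

- a cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$;
- a nonzero bump $b$ supported in $[0,1]$ whose derivatives of orders $0,\dots,2r$ are bounded by $1$.

The sequence $\psi^j_s=\binom{s-j-1}{k}\mathbf 1\{s>j\}$ is nondecreasing, and $D^r\psi^j$ is the $j$th unit vector. So if $u$ is supported on $[1,t-r]$ and $j\le t$, then

$$|u_j|=|\langle\psi^j,\partial^ru\rangle|\le(t-j)^{k+1/2}\|\partial^ru\|. \tag{3}$$

### A.1 Preliminaries

**Lemma 6 (endpoint inequality).** *For $h\in\mathbb R^t$, an integer $r\le\ell\le t$ and $0\le i\le k$,*
$$\ell^i|\partial^ih_t|\lesssim\ell^{-1/2}\|h\|+\ell^k\sum_{j>t-\ell}|D^rh_j|.$$

*Proof.* Let $P$ be the polynomial of degree at most $k$ through the last $r$ entries of $h$. Summing $D^r(h-P)$ backwards $r$ times gives $|h-P|\le\ell^k\sum_{j>t-\ell}|D^rh_j|$ on the last $\ell$ points. Thus the right side bounds the root mean square of $Q(x)=P(t-\ell x)$ on $\{0,1/\ell,\dots,(\ell-1)/\ell\}$.

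This norm is equivalent to the coefficient norm, uniformly in $\ell\ge r$, because the Gram matrices are positive definite and have a positive definite limit. Finally, $\ell^i\partial^ih_t=Q^{(i)}(x)$ for some $x\in[0,1]$. ∎

Fix $\lambda$ and $t\ge r$. The KKT conditions give a sequence $z^t$, supported on $[1,t-r]$, with

$$y-\hat w^t=\partial^rz^t\ \text{ on }[1,t],\qquad|z^t_j|\le\lambda,\qquad z_j^t\,D^r\hat w^t_j=\lambda|D^r\hat w^t_j|. \tag{4}$$

Put $\tilde w=(\hat w^t,p_{t+1})$ and $\xi_{t+1}=y_{t+1}-p_{t+1}$. The last entry of $D^r\tilde w$ is zero.

**Lemma 7 (refitting cost and duality).** *We have*
$$\delta_{t+1}=\max_{h\in\mathbb R^{t+1}}\Big\{\xi_{t+1}h_{t+1}-\tfrac12\|h\|^2-\mathcal E(h)\Big\}, \tag{5}$$
*where*
$$\mathcal E(h)=\sum_j\Big(\lambda|D^r(\tilde w+h)_j|-z^t_j\,D^r(\tilde w+h)_j\Big)$$
*is a sum of nonnegative terms. In particular $0\le\delta_{t+1}\le\frac12\xi_{t+1}^2$. Moreover, if $x$ is supported on $[1,t-r]$ and $\|x\|_\infty\le\lambda$, then*
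$$V_t(\lambda)\ge\tfrac12\|y_{1:t}\|^2-\tfrac12\|y_{1:t}-\partial^rx\|^2. \tag{6}$$

*Proof.* At $\tilde w$, the objective of round $t+1$ equals $V_t+\frac12\xi_{t+1}^2$. By (4), moving to $\tilde w+h$ changes it by $\frac12\|h\|^2-\xi_{t+1}h_{t+1}+\mathcal E(h)$. This proves (5). For (6), bound the penalty below by $\langle\partial^rx,w\rangle$ and minimize over $w$. ∎

For $t\le r$ we have $\delta_t=\frac12y_t^2$, so all refitting costs are nonnegative.

### A.2 Upper bounds on the refitting cost

A *split* of the labels is a representation $y=v+\partial^r\zeta$ on $[1,n]$ with $\zeta_s=0$ for $s\le0$. Given a split and a constant $c_0$, call time $t$ *quiet at scale $L$* if

- **(Q1)** $|\zeta_s|\le c_0\lambda$ for all $s\le t$;
- **(Q2)** $|\partial^i\zeta_t|\le c_0\lambda L^{-i}$ for $1\le i\le k$;
- **(Q3)** $\sum_{j=1}^{t-r}e^{(j-t)/L}|D^rv_j|\le\lambda L^{1-2r}$.

**Lemma 8 (no knots near a quiet time).** *There are constants $c_0,c_1\in(0,\frac12)$ and $L_{\min}\ge2r$ such that the following holds for arbitrary real labels and $\lambda>0$. If $t$ is quiet at a scale $L\in[L_{\min},t]$, then*
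$$|z^t_j|\le\lambda/2\quad\text{for all }j\ge t-c_1L,\qquad\text{and}\qquad|p_{t+1}|\lesssim\|v\|_\infty+\lambda L^{-r}.$$

*Proof.* **Step 1: a feasible dual vector.** For $s\le t$ put $q_s=F((t-s)/L)$, where

$$F(x)=\chi(x)\sum_{i=0}^k\binom{Lx}{i}\partial^i\zeta_t.$$

By Newton's formula, $q=\zeta$ on $[t-k,t]$. Also $q_s=0$ for $s\le t-L$. By (Q1) and (Q2), the derivatives of $F$ of orders $0,\dots,2r$ are $O(c_0\lambda)$ on $[0,\infty)$.

Hence $\zeta'=(\zeta-q)\mathbf 1_{s\le t}$ is supported on $[1,t-r]$, and $|\zeta'|\le\lambda/4$ if $c_0$ is small. Furthermore,

$$\sum_{j\le t-r}|D^r\partial^rq_j|\lesssim\lambda L^{1-2r}.$$

**Step 2: a weighted energy estimate.** Let $u=z^t-\zeta'$. Then $|u|\le2\lambda$, and $\hat w^t=v+\partial^rq-\partial^ru$ on $[1,t]$. By (4) and $|\zeta'|\le\lambda$, we have $u_jD^r\hat w^t_j\ge0$. Therefore

$$u_j(D^r\partial^ru)_j\le2\lambda\big(|D^rv_j|+|D^r\partial^rq_j|\big),\qquad1\le j\le t-r.$$

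Multiply by $e^{(j-t)/L}$ and sum. By (Q3),

$$\sum_je^{(j-t)/L}u_j(D^r\partial^ru)_j\lesssim\lambda^2L^{1-2r}. \tag{7}$$

Put $\eta=1/(2L)$ and $\bar u_j=e^{\eta(j-t)}u_j$. The left side of (7) is $\langle\bar u,\mathsf T^r\bar u\rangle$, where

$$(\mathsf Tx)_j=2x_j-e^{-\eta}x_{j+1}-e^{\eta}x_{j-1}.$$

The Fourier symbol of $\mathsf T$ is $\big(2\sin\frac{\omega+\mathrm i\eta}2\big)^2$, and $|2\sin\frac{\omega+\mathrm i\eta}2-2\sin\frac\omega2|\le1/L$. By the binomial theorem and Young's inequality, the symbol of $\mathsf T^r$ has real part at least $\frac12(2\sin\frac\omega2)^{2r}-O(L^{-2r})$. Since $\|\bar u\|^2\le4\lambda^2L$, Parseval's identity and (7) give

$$\|\partial^r\bar u\|^2\lesssim\lambda^2L^{1-2r}.$$

By (3), $|u_j|\lesssim c_1^{k+1/2}\lambda$ for $j\ge t-c_1L$. For small $c_1$ this is at most $\lambda/4$, which proves the first claim.

**Step 3: the forecast.** Let $\ell=\lfloor c_1L\rfloor$. By the first claim and (4), $\hat w^t$ agrees on $[t-\ell,t]$ with a polynomial $P$ of degree at most $k$. Let $\nu$ be the coefficient norm of $P(t-\ell x)$, and put $g_s=b((t-s)/\ell)^2P(s)$. If $L_{\min}$ is large, norm equivalence gives

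$$\ell\nu^2\lesssim\langle g,P\rangle=\langle g,v\rangle+\langle D^rg,\zeta-z^t\rangle\lesssim\ell\nu\big(\|v\|_\infty+\lambda\ell^{-r}\big).$$

Since $|p_{t+1}|=|P(t+1)|\lesssim\nu$, the second claim follows. ∎

**A smoothing split.** For an integer $L\ge1$, let $(\mathsf Ax)_s=\frac1L\sum_{i=0}^{L-1}x_{s-i}$. Telescoping gives $I-\mathsf A^{r+1}=\partial\mathsf G$, where $\mathsf G$ is a causal convolution with $O(L)$ coefficients, each of modulus at most $1$. For $x$ vanishing on $s\le0$, put

$$\zeta=\mathsf G^rx,\qquad v=x-(I-\mathsf A^{r+1})^rx.$$

Then $x=v+\partial^r\zeta$ and $\|v\|_\infty\lesssim\|x\|_\infty$. We record two further properties.

- **(S1)** For $0\le i\le k$, the sequence $\partial^i\zeta=(I-\mathsf A^{r+1})^i\mathsf G^{r-i}x$ is a convolution of $x$ with $O(L)$ coefficients of size $O(L^{k-i})$.
- **(S2)** The sequence $D^rv$ is a convolution of $x$ with $O(L)$ coefficients of size $O(L^{-r-1})$. Indeed, the operator has the factor $(D\mathsf A)^r\mathsf A$, and the kernel of $D\mathsf A$ has $\ell_1$ norm $2/L$.

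**Lemma 9 (bounded forecasts).** *Under A1, $|p^\lambda_t|\lesssim1$ for all $\lambda\ge0$ and all $t$.*

*Proof.* Comparing with the zero fit gives $\|y_{1:t}-\hat w^t\|\le\sqrt t$, so (3) gives $|z^t|\le t^r$. If $\lambda>t^r$, then $D^r\hat w^t=0$ and (4) also holds with penalty $t^r$. We may therefore assume $\lambda\le t^r$.

Let $L=\lfloor c\lambda^{1/r}\rfloor\le t$ with $c$ small. If $L<L_{\min}$, then $\lambda\lesssim1$, and (4) bounds $\hat w^t$ and hence $p_{t+1}$. Otherwise, (S1) and (S2) show that $t$ is quiet at scale $L$ for the smoothing split of $y$. Lemma 8 then applies. ∎

**Lemma 10 (total refitting cost).** *Assume A1. Let $\bar L>0$ and $\lambda\ge\bar L^k$. Suppose some split satisfies, with norms taken over $[1,n]$,*
$$\|\zeta\|_\infty\le c_0\lambda,\qquad\|\partial^i\zeta\|\le\sqrt n\,\lambda\bar L^{-i}\quad(1\le i\le k),\qquad\|D^rv\|_1\le n\lambda\bar L^{-2r}.$$
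*Then $\sum_{t\le n}\delta_t\lesssim n/\bar L+\log n$.*

*Proof.* By Lemmas 7 and 9, each $\delta_t$ is $O(1)$, so we may assume $\bar L\ge1$.

We first show that $\delta_{t+1}\lesssim1/L$ whenever $t$ is quiet at a scale $L\le\min(t,\bar L)$. This is trivial for bounded $L$. For large $L$, Lemma 8 and (4) give

$$\mathcal E(h)\ge\frac\lambda2\sum_{j\ge t-c_1L}|D^rh_j|.$$

Apply Lemma 6 at time $t+1$ with $i=0$ and $\ell=\lfloor cL\rfloor$, where $c\le c_1$ is small. Since $|\xi_{t+1}|\lesssim1$ and $\lambda\ge L^k$, we obtain

$$\xi_{t+1}h_{t+1}\le O(\ell^{-1/2})\|h\|+\mathcal E(h).$$

Now (5) gives $\delta_{t+1}\lesssim1/L$.

Next we count the times that are not quiet at a scale $L\le\bar L$. By Chebyshev's inequality, (Q2) fails at $O(n(L/\bar L)^2)$ times. The left side of (Q3), summed over $t$, is at most $L\|D^rv\|_1$. So (Q3) fails at no more than $n(L/\bar L)^{2r}$ times.

Let $L(t)$ be the largest power of two in $[1,\min(t,\bar L)]$ at which $t$ is quiet, or $1$ if there is none. Then $\delta_{t+1}\lesssim1/L(t)$. Either $2L(t)>\min(t,\bar L)$, or $t$ is not quiet at scale $2L(t)$. Hence

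$$\sum_t\delta_t\lesssim\sum_{t\le n}\Big(\frac1t+\frac1{\bar L}\Big)+\sum_{\text{dyadic }L\le\bar L}\frac nL\Big(\frac L{\bar L}\Big)^2\lesssim\log n+\frac n{\bar L}.\qquad∎$$

### A.3 A lower bound on the refitting cost

**Lemma 11 (a large running sum forces a knot).** *There is a constant $c_2$ with the following property. Let $\lambda>0$, and suppose $y=\partial^r\zeta$ on $[1,t]$, where $\zeta_s=0$ for $s\le0$ and $|\zeta_s|\le\lambda$ for $s\le t$. If $\ell\in[4r,t]$ is an integer and $-\partial^k\zeta_t\ge c_2\lambda\ell^{-k}$, then*
$$\delta_{t+1}\ge\frac{\max(\xi_{t+1},0)^2}{2\ell}.$$

Here $-\partial^k\zeta_t=\sum_{s\le t}y_s$ is the running sum of the labels.

*Proof.* Define $\phi_s=\binom{t-s}{r}\chi((t-s)/\ell)$ for all $s\in\mathbb Z$, reading the binomial coefficient as a polynomial, and let $g=\partial^r\phi$. On $s\le t$, the sequence $\phi$ is nonnegative and supported on $(t-\ell,t-r]$.

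We have $g_s=1$ for $s\ge t-\ell/2+r$ and $g_s=0$ for $s\le t-\ell$. Thus $D^rg$ has $O(\ell)$ nonzero entries, all at indices below $t$ and all of size $O(\ell^{-r})$.

Write $\hat w^t=\partial^r(\zeta-z^t)$ and $g=1+(g-1)$. Summation by parts and $\partial^kz^t_t=0$ give

$$\sum_{j=1}^{t-r}\phi_jD^r\hat w^t_j=\sum_{s=1}^tg_s\hat w^t_s=-\partial^k\zeta_t+\langle D^rg,\zeta-z^t\rangle.$$

The last term is $O(\lambda\ell^{-k})$, so the sum is positive if $c_2$ is large. Some $j\in(t-\ell,t-r]$ therefore has $D^r\hat w^t_j>0$, and so $z^t_j=\lambda$.

For $\alpha\ge0$, take $h=\alpha\psi^j/\psi^j_{t+1}$ in (5). Then $\mathcal E(h)=0$, $h_{t+1}=\alpha$ and $\|h\|^2\le\alpha^2\ell$. Maximizing over $\alpha$ proves the lemma. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

Recall that $X=n^r/C_n=n/B$. If $X$ is bounded, then $\rho_K\gtrsim n$, and Lemma 9 with $\lambda=1$ suffices. So let $X$ be large. By (2), we may assume $K\le\lceil\log_2\log_2X\rceil$.

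**The penalties.** Put $\theta=\theta_K$, $L=X^{1/(r+\theta)}$ and $\gamma=4/c_0$. Set $L_0=1$, and for $1\le j\le K$ define

$$a_j=\gamma^{j-K}L^\theta,\qquad L_j=a_j\sqrt{L_{j-1}}.$$

Let $\lambda_j$ be the power of two in $[a_jL_j^k,\,2a_jL_j^k)$, and let $\Lambda=\{\lambda_1,\dots,\lambda_K\}$. Put $\lambda_0=0$.

Since $\gamma^K$ is polylogarithmic in $X$, we have $a_1\ge1$. Hence $L_j$ is nondecreasing and $\lambda_{j-1}\le c_0\lambda_j/2$. Solving the recursion gives

$$\gamma^{-2}L\le L_K\le L,\qquad\lambda_K\le2L^{k+\theta}. \tag{8}$$

**The choice in hindsight.** Let $\hat w(\mu)$ and $z(\mu)$ be the solutions in (4) at time $n$ with penalty $\mu$. For $\mu>\mu'\ge0$, strong convexity of the objective with penalty $\mu'$ gives

$$V_n(\mu)-V_n(\mu')\ge\tfrac12\|\hat w(\mu)-\hat w(\mu')\|^2+(\mu-\mu')\|D^r\hat w(\mu)\|_1. \tag{9}$$

Put $\Delta_j=V_n(\lambda_K)-V_n(\lambda_j)$, and let $\Gamma\ge1$ be a constant to be chosen. Let $i$ be the smallest index in $\{1,\dots,K\}$ with $\Delta_i>\Gamma n/L_i$, or $i=K$ if there is none. Since $\Delta_0\le n/2$,

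$$\Delta_{j-1}\le\Gamma n/L_{j-1}=\Gamma na_j^2L_j^{-2},\qquad1\le j\le i. \tag{10}$$

**The refitting cost of $\lambda_i$.** Set $\mu_j=\lambda_j$ for $j<i$ and $\mu_i=c_0\lambda_i$. We use the split $v=\hat w(\mu_i)$, $\zeta=z(\mu_i)$, which has $\|\zeta\|_\infty\le c_0\lambda_i$.

Write $\zeta=\sum_{j=1}^id^j$ with $d^j=z(\mu_j)-z(\mu_{j-1})$. By (4), (9) and (10),

$$\|d^j\|\le4\sqrt n\,a_jL_j^k,\qquad\|\partial^rd^j\|\le\sqrt{2\Gamma n}\;a_j/L_j.$$

For finitely supported $x$, Parseval's identity and Hölder's inequality give $\|\partial^mx\|\le\|x\|^{1-m/r}\|\partial^rx\|^{m/r}$. Since the $a_j$ grow geometrically, for $1\le m\le k$ we get

$$\|\partial^m\zeta\|\le4\sqrt n\,\Gamma^{\frac m{2r}}\sum_{j\le i}a_jL_j^{k-m}\le8\sqrt n\,\Gamma^{\frac m{2r}}\lambda_iL_i^{-m}.$$

Also $\mu_i-\mu_{i-1}\ge c_0\lambda_i/2$ and $a_i\le\lambda_iL_i^{-k}$. So (9) and (10) give

$$\|D^rv\|_1\le(2\Gamma/c_0)\,n\lambda_iL_i^{-2r}.$$

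Lemma 10 therefore applies with $\bar L=c\,\Gamma^{-1/(2r)}L_i$, for a small $c$ that does not depend on $\Gamma$. Fix $\Gamma$ large enough that the resulting term $O(\Gamma^{1/(2r)})\,n/L_i$ is at most $\Gamma n/L_i$. By (1), the loss of RTF($\lambda_i$) is at most

$$V_n(\lambda_K)-\Delta_i+\Gamma n/L_i+O(\log n)\le V_n(\lambda_K)+\Gamma n/L_K+O(\log n),$$

where the inequality uses the choice of $i$. Finally, $V_n(\lambda_K)\le\sum_tf_t(w_t)+\lambda_KB$. By (8), both $\lambda_KB$ and $n/L_K$ are $O(n/L)=O(\rho_K)$. ∎

### B.2 Proof of Corollary 3

Take $C_n=\max(\mathcal{TV}_k(w),n^{-1/2})$. If $C_n>n^r$, the claim is trivial. Otherwise apply Theorem 2 with $K$ so large that $\rho_K\le2\rho_\infty$. In its proof $L\le n$, so by (8) every penalty lies in the grid of EW-RTF.

Clipping cannot increase the loss, and $f_t$ is $\frac14$-exp-concave on $[-1,1]$. The exponentially weighted average therefore loses at most $4\log(\text{grid size})$ more than the best grid member (Cesa-Bianchi and Lugosi, 2006, Section 3.3). ∎

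### B.3 Proof of Proposition 5

Let $L=\lfloor X^{1/(r+1/2)}\rfloor$, and let $(v',\zeta)$ be the smoothing split of $y-\mathbb Ey$ at scale $L$. Apply Hoeffding's inequality to (S1) and (S2), and take a union bound. With probability at least $1-1/n$,

$$\|\partial^i\zeta\|_\infty\lesssim L^{k+1/2-i}\sqrt{\log n}\quad(0\le i\le k),\qquad\|D^rv'\|_\infty\lesssim L^{-r-1/2}\sqrt{\log n}.$$

Moreover $\|D^r\mathbb Ey\|_1\le B\le nL^{-r-1/2}$. Let $\lambda$ be a large constant times $L^{k+1/2}\sqrt{\log n}$. Lemma 10 applies with $v=v'+\mathbb Ey$ and $\bar L=L$. By (1), the regret is at most

$$\lambda B+O(n/L+\log n)=O\big(\rho_\infty\sqrt{\log n}\big).\qquad∎$$

## C Proof of Theorem 1

Put $\theta=\theta_K$ and $L=(n^r/C_n)^{1/(r+\theta)}$, so that $\rho_K=n/L$. Let $M$ be a large constant, and let $M'$ be a constant that is large compared with $M$.

**Step 1: reductions.** The choice $y\equiv w\equiv1$ gives regret at least $\frac12$. This proves the theorem when $\rho_K\le M'K^2$, and in particular for bounded $n$. If $L<M$, lower $C_n$ until $L=M$. For large $n$ this keeps $C_n\ge1$, and it changes $\rho_K$ by a factor of at most $M$. We may thus assume

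$$L\ge M,\qquad n/L\ge M'K^2. \tag{11}$$

Multiplying the labels, comparator and penalty by $\sigma$ multiplies the forecasts by $\sigma$ and the regret by $\sigma^2$. The $K+1$ intervals $(\sigma/M,\sigma M)$ with $\sigma\in\{M^{-1},M^{-3},\dots,M^{-2K-1}\}$ are disjoint, so one of them misses $\Lambda$. For this $\sigma$, we build an instance for $\Lambda/\sigma$ with labels bounded by $\frac54$, and then multiply it by $\sigma$.

This costs a factor $\sigma^2\ge M^{-4K-2}$. By Lemma 9 it also puts all forecasts in $[-1,1]$, so clipping has no effect. It remains to prove regret $\gtrsim K^{-3/2}n/L$ when no penalty lies in $(1/M,M)$.

Let $\lambda_*=L^{k+\theta}$. Call a penalty *small* if it is at most $1/M$, *large* if it exceeds $\lambda_*$, and *medium* otherwise. After padding with copies of $\lambda_*$, list the medium penalties as $M\le\lambda_1\le\dots\le\lambda_K\le\lambda_*$.

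**Step 2: waves.** The *wave of height $\mu$ and amplitude $\epsilon$ on $(T_0,T_1]$* has period $\tau=(\mu/\epsilon)^{1/r}$ and is defined by

$$Z_s=\mu\sum_{0\le m<\lfloor(T_1-T_0-r)/\tau\rfloor}b\Big(\frac{s-T_0}\tau-m\Big).$$

It is supported on $(T_0,T_1-r]$, and $|\partial^iZ|\le\mu\tau^{-i}$ for $i\le2r$. In particular $|\partial^rZ|\le\epsilon$.

The functions $b^{(k)}$ and $b^{(r)}$ are continuous and take both signs. So there is $c_b>0$, independent of $M$, such that the following hold whenever $1/c_b\le\tau\le(T_1-T_0)/8$.

- **(W1)** $\|\partial^rZ\|^2\ge c_b\epsilon^2(T_1-T_0)$.
- **(W2)** The second half of $(T_0,T_1]$ contains at least $c_b(T_1-T_0)$ times $t$ of each parity with $-\partial^kZ_t\ge c_b\epsilon\tau$.

**Step 3: the parameters.** Let $\kappa\le\frac14$ be a small constant times $K^{-1/2}$, to be fixed in Step 7. Starting from $\epsilon_1=\frac14$, define for $j=1,\dots,K$

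$$\mu_j=\frac{\lambda_j}{\sqrt M},\qquad\tau_j=\Big(\frac{\mu_j}{\epsilon_j}\Big)^{1/r},\qquad a_j=\max_{m\le j}\epsilon_m\tau_m,$$

$$\ell_j=\Big(\frac{\mu_j}{a_j}\Big)^{1/k},\qquad\epsilon_{j+1}=\kappa\min_{m\le j}\ell_m^{-1/2}.$$

If $m$ attains the maximum in $a_j$, then $\tau_m\le\ell_j\le\tau_j$. Induction now gives $\epsilon_j\le\frac14$ and $\tau_j,\ell_j\ge M^{1/(2r)}$. Also $a_j\ge\tau_1/4\ge M^{1/(2r)}/4$.

Fix $i$ and put $A=a_i/\kappa\ge1$. Then $\ell_1\le A$, and for $1<j\le i$,

$$\ell_j\le\tau_j\le a_j/\epsilon_j\le A\max_{m<j}\ell_m^{1/2}.$$

By induction $\ell_j\le A^{2-2^{1-j}}$, so $\ell_i^\theta\le A$. It follows that $\lambda_*\ge\mu_i=a_i\ell_i^k\ge\kappa\ell_i^{k+\theta}$. Hence

$$\ell_i\le L/\kappa\qquad\text{for every }i. \tag{12}$$

**Step 4: the instance.** Let $N=\lfloor n/(2K)\rfloor$ and $T=KN$. Define the following sequences.

- $Z^0_s=2^{-r}(-1)^s$ on $[1,T-r]$, and zero elsewhere.
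- For $1\le j\le K$, $Z^j$ is the wave of height $\mu_j$ and amplitude $\epsilon_j$ on the block $((j-1)N,jN]$.
- $Z^*$ is the wave of height $\lambda_*$ and amplitude $L^{-1/2}$ on $(T,n]$.

Set

$$\zeta=Z^0+Z^1+\dots+Z^K+Z^*,\qquad y=\partial^r\zeta,\qquad w=\partial^rZ^*.$$

We have $|\partial^iZ^0|\le1$ for $i\le r$. On $(r,T-r]$, the labels equal $(-1)^{r+s}$ plus a term of modulus at most $\frac14$. Everywhere $|y|\le\frac54$, $|w|\le1$ and $|\zeta|\le\lambda_*$.

The period $\tau_*$ of $Z^*$ satisfies $\tau_*^r=\lambda_*\sqrt L=n^r/(C_n\sqrt L)$. Therefore

$$\|D^rw\|_1\le n\lambda_*\tau_*^{-2r}=\frac n{L\lambda_*}=B,$$

and $w$ satisfies A2. Also $L\le\tau_*\le nM^{-1/(2r)}$, so (W1) applies to $Z^*$. Note that $w=0$ up to time $T$ and $w=y$ afterwards.

**Step 5: large penalties.** By (1) and (6) with $x=\zeta$, the filter loses at least $\frac12\|y\|^2$. The comparator loses $\frac12\|y\|^2-\frac12\|w\|^2$. By (W1), the regret is at least $\frac12\|w\|^2\gtrsim n/L$.

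For the remaining penalties it suffices to bound the regret against zero on $[1,T]$, since the comparator has no loss later.

**Step 6: small penalties.** By (4), $|y-\hat w^t|\le2^r\lambda$. The last entry of $D^r\tilde w$ vanishes, so

$$|\xi_{t+1}-D^ry_{t+1-r}|\le4^r\lambda\le1.$$

Apart from $O(1)$ rounds in $[1,T]$, we have $|D^ry_{t+1-r}|\ge\frac34\,2^r\ge3$. Each such round contributes regret at least $2-\frac{25}{32}>1$, and each exceptional round contributes at least $-1$. The regret is $\gtrsim n$.

**Step 7: medium penalties.** Consider $\lambda_i$. Apply (1) and (6) at time $T$ with $x=Z^0+\dots+Z^i$, which has $|x|\le2\mu_i\le\lambda_i$. The regret is at least

$$\sum_{t\le T}\delta_t-\frac N2\sum_{j>i}\epsilon_j^2\ \ge\ \sum_{t\le T}\delta_t-\frac{NK\kappa^2}{2\ell_i}. \tag{13}$$

Choose $m\le i$ with $\epsilon_m\tau_m=a_i$, and let $t$ lie in the second half of block $m$. Then $t\ge n/(8K)$.

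We first bound the forecast. For $s\le t$ and $0\le e\le k$, we have $|\partial^e\zeta_s|\le2\mu_i^{1-e/r}$. Fix a constant $\beta\ge L_{\min}$ so large that Lemma 8, with $v=0$ and scale $\beta\lambda_i^{1/r}$, bounds the forecast by $\frac14$. This choice does not depend on $M$. Since $\mu_i=\lambda_i/\sqrt M$, time $t$ is quiet at that scale once $M$ is large. The scale is at most $\beta L\le t$, by (11). Hence $|p_{t+1}|\le\frac14$.

Next, $\tau_m\le\ell_i\le N/8$ by (11) and (12). So (W2) gives $\gtrsim N$ such times $t$ at which

$$y_{t+1}\ge\tfrac34,\qquad-\partial^k\zeta_t\ge c_ba_i-1\ge c_ba_i/2.$$

At these times $\xi_{t+1}\ge\frac12$. Since $\lambda_i=\sqrt M\,a_i\ell_i^k$, Lemma 11 applies with an integer $\ell$ of size $\Theta(\ell_i)$. The condition $\ell\le t$ again follows from (11) and (12). Consequently

$$\sum_{t\le T}\delta_t\ge c_3N/\ell_i,$$

where $c_3>0$ depends on $k$ and $M$ but not on $\kappa$ or $M'$. We may assume $c_3\le\frac1{16}$.

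Now fix $\kappa=\sqrt{c_3/K}$, and then choose $M'$ large enough for the uses of (11) above. By (12) and (13), the regret is at least

$$\frac{c_3N}{2\ell_i}\gtrsim K^{-3/2}\,\frac nL.$$

Steps 5–7 cover every penalty on the same instance. ∎

## D Proof of Proposition 4

Let $\ell=\lceil B^{-1/r}\rceil$. If the constant in the proposition is small, then $\ell$ and $n$ are large, $\ell\le n/2$, and $n/\ell=\Theta((nC_n)^{1/r})$.

In this section $\hat w^t$ and $V_t$ refer to the constrained problem. Identity (1) still holds, and $\delta_t\ge0$ because the extrapolated fit is feasible. By Lagrange duality each constrained fit is a penalized fit, so Lemma 9 bounds its forecast.

**Upper bound.** Put $h=\hat w^{t+1}-\tilde w$, so that $\|D^rh\|_1\le2B$. The restriction of $\hat w^{t+1}$ is feasible at time $t$. Strong convexity therefore gives

$$\delta_{t+1}\le\xi_{t+1}h_{t+1}-\tfrac12\|h\|^2.$$

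Lemma 6 with window $\min(\ell,t+1)$ yields $\delta_{t+1}\lesssim1/\ell+1/t$. Since $V_n$ is at most the comparator's loss, the regret is $O(n/\ell+\log n)=O(n/\ell)$.

**Lower bound.** Take $y=\partial^r\zeta$ with $\zeta_s=2^{-r}(-1)^s\mathbf 1\{s\ge1\}$, and use the zero comparator. The labels alternate between $\pm1$ after round $r$.

Fix $t>\ell$ and a feasible $u\in\mathbb R^t$. Summing by parts $r$ times gives

$$\langle y_{1:t},u\rangle=\sum_{j=1}^{t-r}\zeta_jD^ru_j-\sum_{i=0}^k(D^iu)_{t-i}\,(\partial^{k-i}\zeta)_{t-i}.$$

The term $i=0$ contributes $\frac12y_tu_t$. The extrapolation of $u$ is $p(u)=\sum_{i=0}^k(-1)^i\partial^iu_t$. Since $B=O(\ell^{-r})$ and $r\ge2$, Lemma 6 gives

$$\big|\langle y_{1:t},u\rangle-\tfrac12y_tu_t\big|+|p(u)-u_t|\lesssim\ell^{-3/2}\|u\|+\ell^{-2}. \tag{14}$$

The fit $\hat w^t$ maximizes $J_t(u)=\langle y_{1:t},u\rangle-\frac12\|u\|^2$ over feasible $u$. By (14),

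$$J_t(\hat w^t)\le\tfrac12y_tp_{t+1}+O(\ell^{-2}).$$

On the other hand, take $u=\alpha y_t\psi^{t-\ell}/\psi^{t-\ell}_t$, where $\alpha$ is a small constant times $1/\ell$. This $u$ is feasible because $\psi_t^{t-\ell}\gtrsim\ell^k$. By (14),

$$J_t(u)\ge\tfrac\alpha2-\tfrac12\alpha^2\ell-O(\ell^{-2})\gtrsim1/\ell.$$

Hence $y_tp_{t+1}\gtrsim1/\ell$. Since $y_{t+1}=-y_t$, the regret in round $t+1$ is $\frac12p_{t+1}^2+y_tp_{t+1}\gtrsim1/\ell$.

By (1), the regret over the first $\ell+1$ rounds is at least $-\max_uJ_{\ell+1}(u)$. This is $-O(1/\ell)$, by (14) and Lemma 6 with $i=0$. The total regret is therefore $\gtrsim n/\ell$. ∎
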